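# The Impossibility Region for Iterated Higher Criticism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent P-values carrying rare and weak effects. Split them into blocks of size $k$, replace each block by the P-value of its Higher Criticism (HC) statistic, and repeat until one P-value is left. We determine the phase diagram of this iterated test. If $k\to\infty$, however slowly, it is the diagram of ordinary HC. If $k$ is large but fixed, a new boundary appears: the exponent $1/2$ in the formula of Donoho and Kipnis is replaced by
$$\theta_k=\frac12-(1+o(1))\frac{\log\log k}{\log k}.$$
Some loss is unavoidable, since no monotone rule with a fixed number of inputs attains the optimal normal means boundary under iteration. The analysis of HC rests on a convexity property, which reduces the power of the iterated test to a one-dimensional Markov chain.

## 1. Background

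Higher Criticism began as Tukey's second-level significance test, a test applied to the outcomes of other tests. Donoho and Jin (2004) showed that it attains the boundary of Ingster (1997) for detecting rare and weak normal means. Donoho and Kipnis (2021) described a region where HC is powerless in a general P-value model, without appeal to an information-theoretic bound. Other criteria for its success or failure appear in Ditzhaus and Janssen (2018), Arias-Castro and Ying (2019) and Kotekal (2021).

In one of their applications, Donoho and Kipnis reduce each class of responses to a single P-value before applying HC. But HC is itself such a reduction. What happens when it is applied to its own output, at a third level, a fourth, and so on? The question arises whenever each unit in a hierarchy reports only a P-value to the unit above it.

The known phase diagram does not answer this question. A typical block may lie inside the impossibility region, so that its P-value is asymptotically uniform. The outcome then depends on the size and shape of a vanishing discrepancy, which must be followed through as many as order $\log n$ nonlinear steps.

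To our knowledge, the power of iterated HC has not been studied. Chan and Walther (2015) and Kou and Walther (2019) combine HC-type statistics with scanning in order to exploit structured signals. Vuursteen et al. (2023) bound the cost of one round of compression to real-valued statistics, under a Hölder condition on the combining function. Brannath, Posch and Bauer (2002) combine P-values recursively to control the level of adaptive trials. Amplification by composing a fixed gate goes back to Moore and Shannon (1956) and Valiant (1984), where the state is one probability. Here the state is a distribution, as in the recursions surveyed by Aldous and Bandyopadhyay (2005).

## 2. Problem Formulation and Statement of the Main Results

### 2.1. Rare/Weak Features

We test
$$H_0:\ \pi_i\sim\mathrm{Unif}(0,1)\qquad\text{against}\qquad H_1^{(n)}:\ \pi_i\sim(1-\epsilon_n)\mathrm{Unif}(0,1)+\epsilon_nG_{n,i},$$
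where $\pi_1,\dots,\pi_n$ are independent, $\epsilon_n=n^{-\beta}$ and $\beta\in(1/2,1)$. The distribution functions $G_{n,i}$ satisfy $G_{n,i}(t)\ge t$ and
$$G_{n,i}(n^{-q})=n^{-\alpha(q,r)+o(1)}\qquad\text{uniformly in } i \text{ and } q\in[0,1],\tag{1}$$
where $\alpha(\cdot,r)$ is continuous and $r$ measures the strength of the effects. This is the two-sided form of the calibration of Donoho and Kipnis. We do not assume that $G_{n,i}$ has a density.

The main example is the *normal means model*, in which $G_{n,i}$ is the law of the one-sided P-value of an $\mathcal N(\sqrt{2r\log n},1)$ observation. There $\alpha(q,r)=(\sqrt q-\sqrt r)_+^2$. For $\beta<3/4$, the likelihood ratio test has full power when $r>\beta-1/2$.

### 2.2. Iterated Higher Criticism

A *rule* with $k\ge2$ inputs is a measurable map $\phi:[0,1]^k\to[0,1]$ that is nondecreasing in each coordinate and sends independent uniform inputs to a uniform output. An example is Stouffer's rule, defined by $z(\phi)=k^{-1/2}\sum_iz(\pi_i)$, where $z(u)$ is the upper $u$-quantile of $\mathcal N(0,1)$.

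Fix $\gamma\in(0,1/2]$ and put $m=\lfloor\gamma k\rfloor$, which we assume is at least $2$. Let
$$\mathrm{HC}_k=\max_{1\le j\le m}\sqrt k\,\frac{j/k-\pi_{(j)}}{\sqrt{\pi_{(j)}(1-\pi_{(j)})}}.$$
The *HC rule* returns the exact null P-value of $\mathrm{HC}_k$.

Place $\pi_1,\dots,\pi_n$ at the leaves of a tree with branching numbers $k_1,\dots,k_d$, listed from the root down, so that $n=k_1\cdots k_d$. Each internal node applies a rule to the values of its children. The value $\Pi_n$ at the root is exactly uniform under $H_0$. When every node uses the HC rule, we call $\Pi_n$ *iterated HC*.

### 2.3. Impossibility of Detection

We call $\Pi_n$ *asymptotically powerless* if $\sup_s[\Pr_{H_1}(\Pi_n\le s)-s]\to0$, so that the two error probabilities sum to $1+o(1)$ at every threshold. We call it *asymptotically powerful* if $\Pi_n\to0$ in probability under $H_1^{(n)}$. For $\theta\in(0,1/2]$, define
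$$\Xi_\theta=\max_{0\le q\le1}\big\{q+\theta(1-q)-\alpha(q,r)\big\}-\beta .$$
The impossibility region of Donoho and Kipnis is $\{\Xi_{1/2}<0\}$.

**Theorem 2.1.** *Suppose that $\min_ik_i\to\infty$, with the depth $d$ varying arbitrarily. Iterated HC is asymptotically powerless if $\Xi_{1/2}<0$ and asymptotically powerful if $\Xi_{1/2}>0$.*

**Theorem 2.2.** *There are $k_0=k_0(\gamma)$ and numbers $\theta_k\in(0,1/2)$, $k\ge k_0$, depending only on $k$ and $\gamma$, with the following property. On the $k$-ary tree, with $k\ge k_0$ fixed and $d\to\infty$, iterated HC is asymptotically powerless if $\Xi_{\theta_k}<0$ and asymptotically powerful if $\Xi_{\theta_k}>0$. Moreover,*
$$\theta_k=\frac12-(1+o(1))\frac{\log\log k}{\log k}\qquad(k\to\infty).$$

The number $k^{\theta_k}$ is the growth rate of an explicit positive operator; see (11).

**Theorem 2.3.** *Let $\phi$ be any rule with $k\ge2$ inputs, used at every node of the $k$-ary tree. For each $\beta\in(1/2,3/4)$ there is $r>\beta-1/2$ such that $\Pi_n$ is asymptotically powerless in the normal means model.*

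Theorem 2.3 assumes neither symmetry nor continuity. It covers even the rule that interleaves binary digits, which discards no information. It does require the same rule at every level, since level-dependent rules can pass up the P-values of partial log-likelihood ratios.

We do not treat the case $\Xi_\theta=0$, and we do not compute $k_0$. For $k<k_0$, Theorem 2.3 shows that iterated HC is suboptimal but does not locate its boundary.

## 3. Stylized Applications

### 3.1. Rare and weak normal means

Maximizing a quadratic in $\sqrt q$ shows that $\Xi_\theta$ has the sign of $r-\rho_\theta(\beta)$, where
$$\rho_\theta(\beta)=\begin{cases}\dfrac{\theta}{1-\theta}(\beta-\theta),&\beta\le2\theta-\theta^2,\\[2mm](1-\sqrt{1-\beta})^2,&\beta>2\theta-\theta^2.\end{cases}$$
The linear piece is the tangent from $(\theta,0)$ to the boundary of the Bonferroni test, and $\rho_{1/2}$ is the optimal boundary. By Theorems 2.1 and 2.3, iterated HC on $k$-ary trees attains $\rho_{1/2}$ if and only if $k\to\infty$.

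For a two-level example, take $\beta=0.6$ and $r=0.12$, and arrange the data in $n^{0.1}$ rows of length $n^{0.9}$. Each row contains about $n^{0.3}$ effects. Its chi-squared divergence from the null is $O(n^{0.9-2\beta+2r})=O(n^{-0.06})$, so every test based on one row is powerless. Yet HC applied to the HC P-values of the rows is asymptotically powerful.

### 3.2. Many weak effects

The exponent $\theta_k$ also has a direct meaning: it replaces the square root law for a common small shift. Stouffer's rule detects a shift $n^{-b}$ for every $b<1/2$, and it is the only rule whose iterates do so.

**Corollary 3.1.** *Let the leaves of the $k$-ary tree be one-sided P-values of independent $\mathcal N(n^{-b},1)$ observations, $b>0$. For $k\ge k_0$, iterated HC is asymptotically powerful if $b<\theta_k$ and asymptotically powerless if $b>\theta_k$. For any $k\geq 2$, the iterate of a rule that is not almost everywhere equal to Stouffer's is asymptotically powerless for some $b<1/2$.*

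The proof is at the end of Section 5.

## 4. Proofs of Theorems 2.1 and 2.2

### 4.1. Coupling and the Threshold Chain

Generate the leaves from independent uniforms by the quantile transform. Since rules are monotone, increasing the distribution functions of the leaves decreases $\Pi_n$. Both $\min_iG_{n,i}$ and $\max_iG_{n,i}$ satisfy (1). We may therefore assume that the leaves are identically distributed, with distribution function $F(t)=t+\epsilon_n(G(t)-t)$.

We work on the exponential scale. The *excess hazard* of a distribution function $F\ge t$ is
$$f(x)=-\log\frac{1-F(t)}{1-t}\ge0,\qquad t=1-e^{-x}.$$
Let $E_{(1)}\le\dots\le E_{(k)}$ be the order statistics of $k$ standard exponentials, and set
$$\Psi(y)=-\log\Pr\big(E_{(j)}>y_j\text{ for all }j\le m\big),\qquad y\in\mathbb R^m .$$
This function has three useful properties.

1. It is convex. The order statistics have a log-concave density, and integrating out variables preserves log-concavity (Prékopa, 1973).
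2. On the cone $\mathcal C=\{0\le y_1\le\dots\le y_m\}$, $e^{-\Psi}$ is a positive sum of multinomial probabilities, hence a polynomial in the $e^{-y_j}$. So $\Psi$ is smooth on $\mathcal C$ up to the boundary. Its partial derivatives are positive in the interior.
3. By lack of memory, $\Psi(y+c\mathbf 1)=\Psi(y)+kc$ for $y\in\mathcal C$ and $c\ge0$. Hence $\sum_j\partial_j\Psi=k$.

For $h\in\mathbb R$, let $t_1<\dots<t_m$ be the solutions in $(0,1)$ of
$$j-kt_j=h\sqrt{kt_j(1-t_j)},\tag{2}$$
and put $y_j=-\log(1-t_j)$. Each $t_j$ is a smooth decreasing function of $h$, with
$$-\frac{dh}{dt_j}=\sqrt k\,\frac{(j/k)(1-t_j)+t_j(1-j/k)}{2\,(t_j(1-t_j))^{3/2}}.\tag{3}$$
Thus $h\mapsto x=\Psi(y)$ is a diffeomorphism from $\mathbb R$ onto $(0,\infty)$, and we regard $h$, $t_j$ and $y_j$ as functions of $x$. The HC rule returns a value greater than $1-e^{-x}$ exactly when $\pi_{(j)}>t_j(x)$ for all $j\le m$. So if its inputs have excess hazard $f$, its output has excess hazard
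$$Tf(x)=\Psi\big((y_j(x)+f(y_j(x)))_{j\le m}\big)-x .$$

By the third property, the numbers $p_j(x)=\partial_j\Psi(y(x))/k$ sum to one. The *threshold chain* $(X_i)$ moves from $x$ to $y_j(x)$ with probability $p_j(x)$. We call this move *branch $j$*. Step $i$ of the chain uses $k=k_i$. Write
$$Kf(x)=k\sum_jp_j(x)f(y_j(x)).$$
Differentiating the identity $\Psi(y(x))=x$ gives
$$k\sum_jp_j(x)\,y_j'(x)=1.\tag{4}$$

**Theorem 4.1.** *We have $Tf\ge Kf$. If the leaves have excess hazard $f$, then iterated HC satisfies*
$$\Pr(\Pi_n>1-e^{-x})\le\exp\big(-x-n\,\mathbb E_xf(X_d)\big).$$

*Proof.* The first claim says that $\Psi$ lies above its tangent plane at $y(x)$. The second follows by iteration, because $K$ preserves order. ∎

### 4.2. Preliminaries

**Lemma 4.2.** *Let $\theta\in(0,1/2]$ and let $n$ be large.*

*(a) If $\Xi_\theta>0$, there are fixed $q,\zeta\in(0,1)$ such that $f\ge n^{-q-\theta(1-q)+\zeta}$ on $[n^{-q-\zeta},n^{-q+\zeta}]$.*

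*(b) If $\Xi_\theta<0$, then after changing the law of the sample by $o(1)$ in total variation we may assume, for a fixed $\zeta\in(0,1)$, that*
$$0\le F(t)-t\le n^{-\theta-\zeta}\,t^{1-\theta}(1-t)\,\mathbf 1\{t\ge1/n\}.$$
*In particular, $f(x)\le2n^{-\theta-\zeta}x^{1-\theta}$.*

*Proof.* (a) Choose $q\in(0,1)$ with $q+\theta(1-q)-\alpha(q,r)>\beta$. Then $\alpha(q,r)<q$, so $G(t)-t\sim G(t)$ on the stated range when $\zeta$ is small. Now use $f(x)\ge\epsilon_n(G(t)-t)$, (1) and the continuity of $\alpha$.

(b) Taking $q=1$ shows that $n\epsilon_nG(1/n)\to0$. So we may reset $G(t)=t$ for $t<1/n$. For $t\ge1/n$, (1) gives $\epsilon_nG(t)\le n^{-\theta-\zeta}t^{1-\theta}$. Finally, $G(t)-t\le G(t)(1-t)$. ∎

The next lemmas concern a single block under the null. They use three standard facts.

First, by Theorem 1.1 of Donoho and Jin (2004), $\mathrm{HC}_k/\sqrt{2\log\log k}\to1$ in probability. Hence
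$$h(x)=(1+o(1))\sqrt{2\log\log k}\qquad\text{uniformly on compact subsets of }(0,\infty).\tag{5}$$

Second, let $N(t)$ count how many of $k$ uniforms lie in $[0,t]$, and let $Z(t)=(N(t)-kt)/\sqrt{kt(1-t)}$. The process $(N(t)-kt)/(1-t)$ is a martingale with variance $v(t)=kt/(1-t)$. The Hájek–Rényi inequality for martingales (Chow, 1960) gives
$$\Pr\Big(\sup_{t'\le t\le t''}Z(t)\ge c\Big)\le c^{-2}\Big(1+\log\frac{v(t'')}{v(t')}\Big),\qquad c>0.\tag{6}$$
For $h>0$ we have $t_j<j/k\le1/2$. With $u_j=\sqrt{v(t_j)}$, equation (2) reads $j=(1-t_j)u_j(u_j+h)$. Therefore
$$u_j\le2j/h,\qquad u_j/u_i\le2j/i\quad(i\le j).\tag{7}$$

Third, by the representation of Rényi (1953), $E_{(j)}=\sum_{i\le j}\xi_i/(k-i+1)$ with independent standard exponentials $\xi_i$. Write $E_{(j)}=\mu_j+S_j$, where $S_j$ has mean zero and variance $\sigma_j^2\in[j/k^2,4j/k^2]$. Since $\mathbb Ee^{-a(\xi_1-1)}\le e^{a^2/2}$ for $a\ge0$, Doob's inequality gives
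$$\Pr\Big(\min_{i\le j\le l}(S_j-S_i)\le-c\,\sigma_l\Big)\le e^{-c^2/2},\qquad 0\le i<l.\tag{8}$$
We also have $\mu_j=-\log(1-j/k)+O(1/k)$ and $\sigma_j^2\sim j/(k(k-j))$. So (2) yields
$$t_j\sim j/k,\qquad y_j=\mu_j-(1+o(1))\,h\sigma_j,\tag{9}$$
uniformly for $(\log k)^9\le j\le m$ and $1\le h\le\log k$.

The first lemma describes how the chain descends towards zero.

**Lemma 4.3.** *For all $x>0$, we have $y_1(x)\le x/k$ and $p_1(x)\ge e^{-2x}/4$. If $h=h(x)\ge1$, then*
$$\frac{1-e^{-x}}{4(1+2\log k)}\le\frac1{4h^2}\le ky_1(x)\le x.\tag{10}$$
*For fixed $k$, the functions $y_j$ and $p_j$ extend smoothly to $x=0$, with $y_j(x)=j^2x/k+O(x^2)$ and $p_1(x)=1-O(x)$.*

*Proof.* The first claim follows from $e^{-x}\le\Pr(E_{(1)}>y_1)=e^{-ky_1}$. Next,
$$p_1(x)=e^{x-ky_1}\Pr\big(E_{(j)}>y_j,\ 2\le j\le m\ \big|\ \xi_1=ky_1\big).$$
Put $c=x+\log2$ and condition further on $\xi_2>c$, an event of probability $e^{-x}/2$. The vector $(E_{(j)})_{j\ge2}$ is then distributed as
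$$y_1+\frac c{k-1}+\sum_{i=2}^j\frac{\xi_i}{k-i+1}.$$
This dominates the unconditioned vector on $\{\xi_1\le c\}$. It therefore stays above the thresholds with probability at least $e^{-x}-e^{-c}=e^{-x}/2$. This gives the bound on $p_1$.

The first inequality in (10) follows from (6) and (7), since $u_m/u_1\le k$. For the second, (2) gives $1\le2h\sqrt{kt_1}$, and $t_1\le y_1$.

Finally, put $w=h^{-2}$. By the implicit function theorem, $t_j=j^2w/k+O(w^2)$ is smooth at $w=0$. On $\mathcal C$ we have $\Psi(y)=ky_1+O(y_m^2)$. Thus $x=w+O(w^2)$ is smooth in $w$, and the last claim follows. ∎

The next lemma bounds the probabilities of the other branches. Convexity lets us do this without a local limit theorem for HC.

**Lemma 4.4.** *For each $\delta>0$ there is $\eta\in(0,1)$ with the following property. Let $J\subset(0,\infty)$ be compact. For all large $k$, all $x\in J$ and all integers $\ell\in[(\log k)^{10},m]$,*
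$$\sum_{\eta\ell<j\le\ell}p_j(x)\ge\ell^{-1/2}(\log k)^{-1-\delta}.$$
*The branches in this sum satisfy $j/(2k)\le y_j(x)\le2j/k$. When $\ell=m$, they therefore lead into $J_\eta=[\eta\gamma/3,1]$.*

*Proof.* The bounds on $y_j$ follow from (9). For the sum, take a small $\tau>0$. Put $\eta=\tau^2$, $j_0=\lceil\tau^2\ell\rceil$, $j_1=\lceil\tau\ell\rceil$ and $D=(2e^{\max J})^{1/2}$. Consider the four independent events
$$\begin{aligned}
A_1&=\{E_{(j)}>y_j\text{ for all }j\le j_0,\ \ |S_{j_0}|\le D\sigma_{j_0}\},\\
A_2&=\Big\{S_{j_1}-S_{j_0}\le-(1+\tau)h\sigma_{j_1},\ \ \min_{j_0\le j\le j_1}(S_j-S_{j_0})\ge-2h\sigma_{j_1}\Big\},\\
A_3&=\Big\{S_\ell-S_{j_1}\ge3h\sigma_{j_1},\ \ \min_{j_1\le j\le\ell}(S_j-S_{j_1})\ge-2h\sigma_\ell\Big\},\\
A_4&=\{\mu_j+D\sigma_\ell+S_j-S_\ell>y_j\text{ for all }\ell<j\le m\}.
\end{aligned}$$
With probability $e^{-x}$, no threshold is crossed. Chebyshev's inequality therefore gives $\Pr(A_1),\Pr(A_4)\ge e^{-x}-D^{-2}\ge D^{-2}$.

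The ratios $\sigma_{j_0}^2/\sigma_{j_1}^2$ and $\sigma_{j_1}^2/\sigma_\ell^2$ are at most $2\tau$. Apply the Berry–Esseen theorem to the first condition in each of $A_2$ and $A_3$; its error is $O((\log k)^{-5})$. By (8) and (5), each second condition fails with probability at most $(\log k)^{-4+o(1)}$. Hence
$$\Pr(A_2)\ge(\log k)^{-1-O(\tau)},\qquad\Pr(A_3)\ge(\log k)^{-O(\tau)},$$
with absolute constants in the exponents.

For large $k$, three things hold on the intersection of the four events.

- By (9), $E_{(j_1)}\le y_{j_1}$.
- We have $S_\ell\ge h\sigma_{j_1}-D\sigma_{j_0}\ge D\sigma_\ell$, so no threshold outside $(j_0,\ell]$ is crossed.
- For $j_0<j\le\ell$, we have $E_{(j)}\ge\mu_j-5h\sigma_\ell>y_j-5h\sigma_\ell$.

Let $\tilde y$ be obtained from $y$ by lowering the coordinates in $(j_0,\ell]$ by $5h\sigma_\ell$. We have shown that $e^{-\Psi(\tilde y)}-e^{-\Psi(y)}\ge(\log k)^{-1-O(\tau)}$. By convexity,
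$$5h\sigma_\ell\,k\sum_{j_0<j\le\ell}p_j\ \ge\ \Psi(y)-\Psi(\tilde y)\ \ge\ (\log k)^{-1-O(\tau)}.$$
Since $k\sigma_\ell\le2\sqrt\ell$ and $h=(\log k)^{o(1)}$, it suffices to take $\tau$ small in terms of $\delta$. ∎

**Lemma 4.5.** *For large $k$, there is $\bar x\in(0,\log16)$ such that $y_m(x)>x$ for $0<x<\bar x$ and $y_m(x)<x$ for $x>\bar x$.*

*Proof.* Put $s=1-e^{-x}$. If $t_m\le s\le\gamma/4$, then (2) gives $h^2\ge\gamma^2k/(4s)$. This contradicts (10) for large $k$. If $t_m\ge s\ge15/16$, then
$$1-s\le\Pr(N(s)<m)\le2^k(1-s)^{k/2}\le(1-s)^{k/4},$$
which is also impossible.

On the remaining compact range, apply Lemma 4.4 with $\delta=1$ and $\ell=m$. By (3), the derivatives $y_j'(x)$ for $\eta m<j\le m$ are comparable, uniformly in $k$. So (4) gives $1\ge c\sqrt k(\log k)^{-2}y_m'(x)$. Thus $y_m(x)-x$ is strictly decreasing on this range. ∎

Since $y_j\le y_m$, every branch maps $I=[0,\log16]$ into itself. Let $\mathrm{id}(x)=x$, and define
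$$\lambda_k=\lim_{i\to\infty}\Big(\sup_{x\in I\setminus\{0\}}\frac{K^i\mathrm{id}(x)}x\Big)^{1/i},\qquad\theta_k=\frac{\log\lambda_k}{\log k}.\tag{11}$$
The limit exists by submultiplicativity.

**Lemma 4.6.** *As $k\to\infty$, $\lambda_k=\sqrt k\,(\log k)^{-1+o(1)}$.*

*Proof.* Fix $\delta>0$. By Lemma 4.4, a chain in $J_\eta$ stays there at the next step with probability at least $k^{-1/2}(\log k)^{-1-\delta}$. This proves the lower bound.

For the upper bound, take $x\in I\setminus\{0\}$. By (5), $h^2\ge(2-o(1))\log\log k$. Split $\{1,\dots,m\}$ into the ranges $(\ell/2,\ell]$, where $\ell=m2^{-i}\ge1$. For one such range, put $\tilde y_j=(1+\ell^{-1/2})y_j$ inside the range and $\tilde y_j=y_j$ outside it. Let
$$R_\ell=\Pr\big(E_{(j)}\le\tilde y_j\text{ for some }j\in(\ell/2,\ell]\big).$$
Non-crossing events are increasing in the independent variables $\xi_i$, so they are positively correlated (Harris, 1960). Together with convexity, this gives
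$$\ell^{-1/2}k\sum_{\ell/2<j\le\ell}p_jy_j\le\Psi(\tilde y)-\Psi(y)\le-\log(1-R_\ell).\tag{12}$$

We first show that $R_\ell\le C/h^2$ for every $\ell$, with $C$ absolute. Inside the range, $\tilde t_j=1-e^{-\tilde y_j}$ is at most $\min\{(1+\ell^{-1/2})t_j,3/4\}$. Since $kt_j\le\ell$, (2) gives
$$j-k\tilde t_j\ge(h/\sqrt2-1)\sqrt{kt_j}.$$
A crossing therefore forces $Z(\tilde t_j)\ge h/3$. The variances $v(\tilde t_j)$ are comparable across the range by (7), so (6) gives the bound.

We next show that $h^2R_\ell\le(\log k)^{-1+\delta}$ when $\ell\ge(\log k)^{10}$. There are three cases.

- If $h\le\log k$, then $\tilde y_j=\mu_j-(1+o(1))h\sigma_j$ by (9). Split the range into $O(1/\tau)$ pieces, on each of which $\sigma_j^2$ varies by a factor at most $1+\tau$. Then (8) gives $R_\ell\le C_\tau e^{-(1-2\tau)h^2/2}$, which suffices for small $\tau$.
- If $\log k<h\le k^3$, use that $R_\ell$ decreases in $h$. The previous bound at $h=\log k$ gives $R_\ell\le k^{-7}$.
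- If $h>k^3$, then (7) gives $R_\ell\le\Pr(N(2t_m)\ge2)\le(2kt_m)^2\le4k^4/h^4$.

Multiply (12) by $\sqrt\ell$, sum over the ranges, and use $h^{-2}\le4x$ from (10). This gives
$$K\mathrm{id}(x)\le C\big((\log k)^5+\sqrt k(\log k)^{-1+\delta}\big)x,$$
which proves the upper bound. ∎

Choose $k_0$ so that, for all $k\ge k_0$, Lemma 4.5 applies and $1<\lambda_k<\sqrt k$. In the next two lemmas $k\ge k_0$ is fixed, constants may depend on $k$, and we write $\lambda=\lambda_k$ and $\theta=\theta_k$.

**Lemma 4.7.** *(a) For each $\theta'\in(\theta,1)$, there is a function $W(x)\asymp x^{1-\theta'}$ on $I$ with $KW\le k^{\theta'}W$.*

*(b) There is a Lipschitz function $\psi:I\to[0,1]$ with $\psi(0)=0$, $K\psi=\lambda\psi$, and $\psi(x^*)>0$ for some $x^*<\bar x$.*

*Proof.* For $\nu>\lambda$, let $V_\nu=\sum_{i\ge0}\nu^{-i}K^i\mathrm{id}$. Then $V_\nu\ge\mathrm{id}$, the number $M_\nu=\sup V_\nu(x)/x$ is finite, and
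$$KV_\nu=\nu(V_\nu-\mathrm{id}).\tag{13}$$

(a) Take $\nu=k^{\theta'}$. Lemma 4.3 gives $K(\mathrm{id}^{1-\theta'})\le\nu\,\mathrm{id}^{1-\theta'}+C\,\mathrm{id}$. By (13), the function $W=\mathrm{id}^{1-\theta'}+(C/\nu)V_\nu$ has the required properties.

(b) The $p_j$ are Lipschitz on $I$. So (4) yields an inequality of the type used by Lasota and Yorke (1973):
$$\mathrm{Lip}(Kg)\le\mathrm{Lip}(g)+C\|g\|_\infty .$$
Since $\nu>\lambda>1$, it follows that $V_\nu$ is Lipschitz. By (13),
$$M_\nu\le\mathrm{Lip}(V_\nu)\le\frac{\nu+C\|V_\nu\|_\infty}{\nu-1}.$$
Equation (13) also gives $KV_\nu\le\nu(1-1/M_\nu)V_\nu$, and hence $\lambda\le\nu(1-1/M_\nu)$. So as $\nu\downarrow\lambda$, both $M_\nu$ and $\|V_\nu\|_\infty$ diverge, while the functions $V_\nu/\|V_\nu\|_\infty$ remain uniformly Lipschitz. Any uniform limit point $\psi$ satisfies $\|\psi\|_\infty=1$, $\psi(0)=0$ and $K\psi=\lambda\psi$.

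Suppose that $\psi=0$ on $[0,\bar x]$. On a short interval $(\bar x,x']$ we have $y_{m-1}(x)<\bar x<y_m(x)<x$, and so
$$\lambda\psi(x)=kp_m(x)\psi(y_m(x)).$$
By (4), $kp_m(\bar x)y_m'(\bar x)\le1<\lambda$. After shortening the interval, the finite number $Q=\sup_{(\bar x,x']}\psi(x)/(x-\bar x)$ therefore satisfies $\lambda Q\le\lambda'Q$ for some $\lambda'<\lambda$. Thus $\psi=0$ on $[0,x']$. By Lemma 4.5, there is an $i$ such that every $i$-step path from $I$ ends in $[0,x']$. Then $\psi=\lambda^{-i}K^i\psi=0$, a contradiction. ∎

**Lemma 4.8.** *Let $n=k^d$, and let the leaves have excess hazard $f=f_n\ge0$.*

*(a) If $f(x)\le Cn^{-\theta-\zeta}x^{1-\theta}$ on $I$ for a fixed $\zeta\in(0,1)$, then iterated HC is asymptotically powerless.*

*(b) If $K^{d-i}f(x^*)\to\infty$ for every fixed $i$, then it is asymptotically powerful.*

*Proof.* (a) Take $W$ from Lemma 4.7 with $\theta'=\theta+\zeta/2$. Then $f\le c_0W$, where $c_0=O(n^{-\theta-\zeta})$.

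Suppose that an excess hazard $g$ satisfies $0\le g\le cW$ on $I$, with $c\le1$. For $x\in I$, the vectors $(y_j)$ and $(y_j+g(y_j))$ lie in a fixed compact convex subset of $\mathcal C$. Taylor's theorem and the bound $y_j(x)\le Cx$ give
$$Tg\le Kg+C\max_jg(y_j)^2\le k^{\theta'}c\,(1+C'c)\,W .$$
Since $\sum_{i\le d}k^{\theta'i}c_0=O(n^{-\zeta/2})$, induction yields $T^if\le2k^{\theta'i}c_0W$ for all $i\le d$. Hence $\max_{i\le d}\sup_IT^if\to0$.

Now fix any $x>0$. By Lemma 4.5, all paths from $x$ are in $I$ after a fixed number $i$ of steps. So $T^df(x)$ is a fixed continuous function of finitely many values of $T^{d-i}f$ on $I$, and it vanishes when those values do. Thus $T^df(x)\to0$. The distribution function of $\Pi_n$ therefore converges to the uniform one pointwise, and hence uniformly.

(b) Fix $x>0$. Its iterates under $y_m$ converge to $\bar x$, so some iterate $x_i$ is at least $x^*$. By Theorem 4.1, $T^{d-i}f(x^*)\to\infty$. The function $\mathrm{id}+T^{d-i}f$ is nondecreasing, so $T^{d-i}f(x_i)\to\infty$ as well. Finally, $T^df(x)\ge K^iT^{d-i}f(x)\ge c\,T^{d-i}f(x_i)$ with $c>0$ fixed. ∎

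### 4.3. Proof of Theorem 2.1

Suppose that $\Xi_{1/2}<0$. Since $\sqrt t(1-t)\le2(\sqrt t-t)$, Lemma 4.2(b) lets us assume that $F\le F^\#$, where
$$F^\#(t)=t+2n^{-1/2-\zeta}\big(\min\{\sqrt n\,t,\sqrt t\}-t\big).$$
The chi-squared divergence of $F^\#$ from the uniform law is $O(n^{-1-2\zeta}\log n)$. So the two product laws merge in total variation. By the coupling of Section 4.1, $\Pi_n$ is asymptotically powerless.

Suppose that $\Xi_{1/2}>0$, and take $q,\zeta$ from Lemma 4.2(a). Fix $x>0$, and apply Lemma 4.4 with $\delta=1$ and $J=J_\eta\cup\{x\}$. Since $\min_ik_i\to\infty$, we have $\prod_i(C\log k_i)=n^{o(1)}$ for every constant $C>0$.

Define $a<d$ by $k_1\cdots k_a\le n^{1-q}<k_1\cdots k_{a+1}$. Let $\ell$ be the integer in $[(\log k_{a+1})^{10},\gamma k_{a+1}]$ nearest to $n^{1-q}/(k_1\cdots k_a)$. Then $k_1\cdots k_a\ell=n^{1-q+o(1)}$. Consider the paths that

1. land in $J_\eta$ at each of the first $a$ steps;
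2. take a branch in $(\eta\ell,\ell]$ at step $a+1$;
3. take branch $1$ at every later step.

By Lemmas 4.3 and 4.4, these paths have total probability at least
$$(k_1\cdots k_a\ell)^{-1/2}n^{-o(1)}=n^{-(1-q)/2-o(1)}.$$
By (10), they end at
$$X_d=\frac{\ell}{k_{a+1}\cdots k_d}\,n^{o(1)}=n^{-q+o(1)}.$$
Hence $n\,\mathbb E_xf(X_d)\ge n^{\zeta-o(1)}\to\infty$, and Theorem 4.1 completes the proof. ∎

### 4.4. Proof of Theorem 2.2

The expansion of $\theta=\theta_k$ follows from Lemma 4.6. If $\Xi_\theta<0$, powerlessness follows from Lemmas 4.2(b) and 4.8(a).

Suppose that $\Xi_\theta>0$. Take $q,\zeta$ from Lemma 4.2(a), and take $W$ from Lemma 4.7 with $\theta'=\theta+\zeta\theta/4$. Since $\psi(x)\le\min\{1,Cx\}$,
$$\psi(x)\le\mathbf 1\{x\ge n^{-\zeta/2}\}+Cn^{-\zeta\theta/2}W(x).$$
Apply $K^a$ at $x^*$, where $a=\lfloor(1-q)d\rfloor$. This gives
$$\lambda^a\psi(x^*)\le k^a\Pr\nolimits_{x^*}(X_a\ge n^{-\zeta/2})+Cn^{-\zeta\theta/4}\lambda^a .$$
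So the probability on the right is at least $cn^{-(1-\theta)(1-q)}$.

By Lemma 4.3, from any point of $I$ the chain takes branch $1$ forever with probability bounded away from zero. On that event, $X_{a+l}\asymp X_ak^{-l}$ uniformly in $l$. For fixed $i$ and large $n$, it follows that
$$\Pr\nolimits_{x^*}\big(X_{d-i}\in[n^{-q-\zeta},n^{-q+\zeta}]\big)\ge c'n^{-(1-\theta)(1-q)}.$$
Therefore $K^{d-i}f(x^*)\ge c'k^{-i}n^\zeta\to\infty$, and Lemma 4.8(b) applies. ∎

## 5. Proof of Theorem 2.3

A general rule has no threshold chain, so we argue differently. If many consecutive levels are nearly efficient, the central limit theorem makes their output resemble a small normal shift. Only Stouffer's rule combines such shifts without loss.

### 5.1. Preliminaries

Let $\Lambda$ be the projection in $L^2(0,1)$ onto the cone of nonincreasing functions. It is positively homogeneous and is a contraction in $L^2$ and in $L^4$. Moreover, $t\mapsto\int_0^t\Lambda g$ is the least concave majorant of $t\mapsto\int_0^tg$ (Natile and Savaré, 2009, Theorem 3.1). So if $1+g$ is a density, then $1+\Lambda g$ is the density of a stochastically smaller variable.

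Let $\phi$ be a rule with $N$ inputs, and let $U_1,\dots,U_N$ be independent uniforms. For $g$ of mean zero, put $S=N^{-1/2}\sum_ig(U_i)$ and
$$\mathcal T_\phi g=\Lambda\,\mathbb E\Big[\prod_i(1+g(U_i))-1\ \Big|\ \phi=\cdot\,\Big],\qquad\mathcal A_\phi g=\Lambda\,\mathbb E[S\mid\phi=\cdot\,].$$
If the inputs have density $1+g$, the output is stochastically at least as large as a variable with density $1+\mathcal T_\phi g$. By monotonicity, this comparison can be iterated up the tree.

The map $\mathcal A_\phi$ is positively homogeneous and is an $L^2$ contraction on mean-zero functions. Expanding the product gives, for $\|g\|_4\le1$,
$$\begin{gathered}\|\mathcal T_\phi g-\sqrt N\mathcal A_\phi g\|_2\le2^N\|g\|_4^2,\qquad\|\mathcal T_\phi g\|_4\le\sqrt N\|S\|_4+2^N\|g\|_4^2,\\ \|S\|_4^4\le3\|g\|_2^4+N^{-1}\|g\|_4^4 .\end{gathered}\tag{14}$$

**Lemma 5.1.** *Let $\phi$ be a rule with $k$ inputs that is not almost everywhere equal to Stouffer's. There is $\vartheta\in(0,1/2)$ such that its $d$-level iterate is asymptotically powerless against independent leaves of density $1+g_d$, whenever $k^{\vartheta d}\|g_d\|_4\to0$.*

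*Proof.* The variable $(\mathcal A_\phi g)(\phi)$ is the projection of $S$ onto the cone of nonincreasing functions of $\phi$. If $\|\mathcal A_\phi z\|_2=1$, then $k^{-1/2}\sum_iz(U_i)$ is itself a nonincreasing function of $\phi$. This sum is standard normal, so that function is $z$, and $\phi$ is Stouffer's rule. Hence $\|\mathcal A_\phi z\|_2=1-c$ with $c>0$.

Let $\phi^{(L)}$ be the $L$-level iterate, a rule with $N=k^L$ inputs. Put $\sigma=\|g\|_2$ and $\hat g=\mathcal A_{\phi^{(L)}}g$. By the projection property,
$$\Delta^2:=\|S-\hat g(\phi^{(L)})\|_2^2=\sigma^2-\|\hat g\|_2^2 .$$
The quadratic Wasserstein distance from the law of $S$ to $\mathcal N(0,\sigma^2)$ is at most $\omega_N\|g\|_4$, where $\omega_N\to0$ does not depend on $g$. To see this, normalize $\|g\|_4=1$ and pass to a subsequence along which $\sigma$ converges. A zero limit is trivial. For a positive limit, use Lyapunov's theorem and the convergence of second moments.

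Both $\hat g$ and $\sigma z$ are nonincreasing, so their $L^2$ distance is the Wasserstein distance between their laws. Thus $\|\hat g-\sigma z\|_2\le\Delta+\omega_N\|g\|_4$, and
$$\begin{aligned}\|\mathcal A_\phi\hat g\|_2&\le\min\big\{\sqrt{\sigma^2-\Delta^2},\ (1-c)\sigma+\Delta+\omega_N\|g\|_4\big\}\\&\le(1-\kappa)\sigma+\omega_N\|g\|_4,\end{aligned}$$
where $\kappa=c^2/8$. The last step uses the first bound if $\Delta\ge c\sigma/2$, and the second otherwise.

Let $\mathcal R=\mathcal T_\phi\mathcal T_{\phi^{(L)}}$. By (14), as $\|g\|_4\to0$ with $L$ fixed,
$$\begin{aligned}(kN)^{-1/2}\|\mathcal Rg\|_2&\le(1-\kappa)\|g\|_2+\omega_N\|g\|_4+O(\|g\|_4^2),\\(kN)^{-1/2}\|\mathcal Rg\|_4&\le4\|g\|_2+2N^{-1/4}\|g\|_4+O(\|g\|_4^2).\end{aligned}$$
Put $\|g\|_*=\|g\|_2+(\kappa/8)\|g\|_4$, and fix $L$ large. For all sufficiently small $\|g\|_*$,
$$\|\mathcal Rg\|_*\le(1-\kappa/2)\sqrt{kN}\,\|g\|_*=(kN)^\vartheta\|g\|_*,$$
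where the equality defines $\vartheta\in(0,1/2)$.

Apply this bound to successive groups of $L+1$ levels. At most $L$ levels remain, and they cost a constant factor by (14). So the root is stochastically at least as large as a variable whose density tends to $1$ in $L^2$. ∎

### 5.2. Proof of Theorem 2.3

The iterate of Stouffer's rule is the P-value of the standardized sum of all observations. The effects shift this sum by $O_P(n^{1/2-\beta}\sqrt{\log n})=o_P(1)$, so it is asymptotically powerless for every $r$.

For any other rule, take $\vartheta$ from Lemma 5.1. Write $r=r_0+\zeta$, where $r_0=\beta-1/2<1/4$. We have
$$1-\beta-\alpha(1,r_0)=-2(\sqrt{r_0}-1/2)^2<0.$$
So there is $q\in(1/2,1)$ such that $n\epsilon_nG(n^{-q})\to0$ for all small $\zeta>0$.

Replace the decreasing density of $G$ on $[0,n^{-q}]$ by its average there. This changes the law of the sample by $o(1)$ in total variation. The leaves now have density $1+g$, where
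$$\|g\|_\infty\le\epsilon_nn^qG(n^{-q})\le n^{q-1},\qquad\|g\|_2\le\epsilon_nn^r=n^{-1/2+\zeta}=:\sigma .$$

Treat the lowest $\lceil(2q-1)d\rceil$ levels as one rule with $M\asymp n^{2q-1}$ inputs, and let $1+g_1$ be the density of its output. If $\zeta<1-q$, then $M\sigma^2\to0$. Since $\mathbb E(1+g)^l=1+O(\sigma^2)$ for $l\le4$, Jensen's inequality gives
$$\begin{aligned}\|g_1\|_4^4&\le\mathbb E\Big(\prod_{i\le M}(1+g(U_i))-1\Big)^4=\sum_{l=0}^4\binom4l(-1)^l\big(\mathbb E(1+g)^l\big)^M\\&=M\|g\|_4^4+O(M^2\sigma^4).\end{aligned}$$
Also $\|g\|_4^4\le n^{2q-2}\sigma^2\le M\sigma^4$. Thus $\|g_1\|_4=O(\sqrt M\sigma)$.

The rest of the tree has $n/M$ leaves, and
$$(n/M)^\vartheta\|g_1\|_4=O\big(n^{\zeta-(1-q)(1-2\vartheta)}\big).$$
This tends to zero for small $\zeta>0$, so Lemma 5.1 completes the proof. ∎

### 5.3. Proof of Corollary 3.1

With $\varphi$ the standard normal density, $F(t)-t=\int_0^{n^{-b}}\varphi(z(t)-u)\,du$. Gaussian tail bounds give, for large $n$,
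$$cn^{-b}x\le f(x)\le Cn^{-b}x^{1-\theta_k}\qquad(x\in I).$$
If $b>\theta_k$, apply Lemma 4.8(a). If $b<\theta_k$, then $f\ge c'n^{-b}\psi$. Hence $K^{d-i}f(x^*)\ge c'n^{-b}\lambda_k^{d-i}\psi(x^*)\to\infty$, and Lemma 4.8(b) applies.

Finally, the leaves have density $1+g$ with $\|g\|_4=O(n^{-b})$. Lemma 5.1 gives the last claim for any $b\in(\vartheta,1/2)$. ∎
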